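\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\re}{\mathrm{Re}}

\begin{document}

\title{Exact Path Certificates for Interconnected DC Networks with Generic Load Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DC network with regulated loads is known to be stable if each load is given a path that dissipates more Augmented Power than the load can inject. We weaken this sufficient condition and show that the weaker one is exact for interconnection. Consider a microgrid of passive two-terminal elements whose nonzero admittances lie in an open half-plane at each frequency. Let each load range over an open convex set of stable admittances that contains a passive one. Then all interconnections of copies of the microgrid, through ties of prescribed types and arbitrary strength, are small-signal stable if and only if a fractional path decomposition meets the load demands at every frequency. For lines with a common time constant $\tau$, shunt capacitors, and loads known only through a constant admittance bound $Y$, one explicit augmentation angle serves every certifiable network. This gives the sharp capacitor rule in terms of path resistance $R$. For $RY\le1$ it never asks for more than $(1+\sqrt2)\tau Y$, whereas the earlier rule diverges as $RY\to1$.
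\end{abstract}

\section{Introduction}\label{sec:intro}

A DC microgrid is often built as a standard unit, installed many times, and tied to its neighbors as demand grows. The designer knows the wiring of the unit, but knows neither the final system nor the exact dynamics of the loads. A useful stability test must therefore run on the unit alone and remain valid after interconnection.

The main threat comes from regulated converters, whose incremental resistance is negative within their control bandwidth. For ideal constant power loads, capacitor rules that hold in any topology were obtained from the Brayton--Moser potential in \cite{belk,transient}. For a general load fed by a single source, the classical tool is the Middlebrook criterion \cite{mb}.

Cavanagh, Vorobev and Turitsyn \cite{cvt} treated general loads in a network. They rotate all admittances by an angle $\phi(\omega)$ and call the resulting real parts Augmented Conductances. Their main theorem \cite[Thm.~2]{cvt} certifies stability when all network elements have positive Augmented Conductance and each load has its own path, to a source or to ground, whose conductance exceeds the bound $Y_k$ on the load admittance. For paths of resistance $R_k$ and line time constants up to $\tau$, they derive the rule
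\begin{equation}\label{eq:old}
C_k>\tau Y_k/\sqrt{1-R_kY_k}.
\end{equation}
Their theorem uses one path per load, excludes capacitors that inject Augmented Power, and gives no conclusion when the test fails.

Later work has enlarged the supply of sufficient conditions. Chevalier et al.\ \cite{chevalier} obtain a topology-invariant test by asking every component, loads included, to have positive Augmented Conductance at nonzero frequencies. This cannot hold for a load class defined by a magnitude bound alone. Other tests use local conditions beyond passivity \cite{laib}, or gain, phase and Davis--Wielandt shells \cite{gainphase,huang}. Sun et al.\ \cite{sun} balance passivity indices across a resistive network. Gorbunov et al.\ \cite{sdp} search for multipliers by semidefinite programming, where infeasibility rules out a class of multipliers but does not produce an unstable grid. Converse theorems are known for uncertain terminations and feedback perturbations \cite{youla,ringh}. For one fixed reciprocal network with norm-bounded loads, the small-gain test is exact \cite{yk}, but it says nothing about interconnections. We know of no earlier converse for the path method.

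This manuscript makes two contributions. The first, Theorem~\ref{thm:main}, lets each load use many paths, lets fixed shunts inject Augmented Power, and replaces magnitude bounds by convex load classes. Under Assumptions~\ref{as:net} and~\ref{as:load} below, the resulting condition is necessary and sufficient for stability of all interconnections of copies of the given network. If it fails at one frequency, we construct an interconnection with a growing mode. The necessity concerns this whole family, and an isolated copy may be stable without a certificate. The second contribution, Theorem~\ref{thm:angle}, removes the search over $\phi$ for lines with a common time constant, shunt capacitors and constant load bounds. It replaces \eqref{eq:old} by a sharp rule.

The proofs use several known ideas. Optimal paths come from decomposing a current flow, as in the Berman--Konsowa principle \cite{bk}. Lemma~\ref{lem:alt} uses the standard convexity of a Dirichlet form in the squared voltages, and Lemma~\ref{lem:takagi} is the argument behind \cite{yk}. The new step in Theorem~\ref{thm:main} is a layered interconnection that turns a balance of complex power into Kirchhoff's current law. Copies play a role there similar to that of time shifts in the lossless S-procedure \cite{mt}.

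\section{Problem Formulation}\label{sec:model}

A microgrid $\mathcal N$ has buses $1,\dots,n$. Ground and the ideal voltage sources have zero voltage deviation and are merged into node $0$. Each element $e\in\mathcal E$ joins two nodes and has voltage drop $\nabla_e v$. Its admittance $y_e(s)$ is a nonzero rational positive-real function with no finite pole on the imaginary axis. In particular, $\re\,y_e(s)>0$ for $\re\,s>0$. The nodal matrix $Y_{\mathcal N}$ is symmetric, and $v^\dag Y_{\mathcal N}v=\sum_e y_e|\nabla_e v|^2$.

\begin{assumption}\label{as:net}
For each $\omega\ge0$, the elements with $y_e(j\omega)\ne0$ connect every bus to node $0$, and there is an angle $\psi$ with $\re[e^{j\psi}y_e(j\omega)]>0$ for all of them.
\end{assumption}

This is the positivity hypothesis of \cite{cvt}, except that $\psi$ need not be the angle used in the certificate. It holds for lossy resistive-inductive lines and capacitors whenever lines connect every bus to a source. It gives a constant $c_0=c_0(\omega)>0$ with
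\begin{equation}\label{eq:coercive}
\re[e^{j\psi}v^\dag Y_{\mathcal N}(j\omega)v]\ge c_0\|v\|^2 .
\end{equation}

Each bus $k$ in a nonempty set $\mathcal L$ carries a load with admittance $y_k\in\mathcal Y_k$. Such loads are called admissible. We write $RH_\infty$ for the stable proper real rational functions, with norm $\|\cdot\|_\infty$.

\begin{assumption}\label{as:load}
Each $\mathcal Y_k$ is an open convex subset of $RH_\infty$ that contains a positive-real function, possibly zero.
\end{assumption}

One example is the ball $\|y\|_\infty<Y_k$. Another is the part of that ball with $\inf_{\omega\ge\Omega_k}\re\,y(j\omega)>0$, which describes converters that are passive above a crossover frequency.

Fix a nonempty set $\mathcal T\subseteq\mathcal E$ of \emph{tie types} that contains every element joining two buses. The remaining elements end at node $0$ and are called \emph{fixed shunts}. Typically $\mathcal T$ consists of the lines. Capacitors are included in $\mathcal T$ if more of them may be installed later.

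\begin{definition}
A \emph{tie} is an element with admittance $t\,y_e(s)$, where $t>0$ and $e\in\mathcal T$. A \emph{multi-microgrid} over $\mathcal N$ consists of finitely many copies of $\mathcal N$ sharing node $0$, and finitely many ties between arbitrary nodes. The loads of the copies are chosen independently. It is \emph{stable} if its nodal matrix, loads included, is nonsingular for all $\re\,s\ge0$.
\end{definition}

For a line, changing $t$ changes its length. The network $\mathcal N$ is itself a multi-microgrid. A catalogue of several designs is covered by letting $\mathcal N$ be their disjoint union.

\section{Augmented Demand and Stability Conditions}\label{sec:main}

\subsection{Augmented Demand}

Fix $\omega\ge0$. Put $\mathbb F=\mathbb C$ if $\omega>0$ and $\mathbb F=\mathbb R$ if $\omega=0$.

\begin{remark}\label{rem:interp}
Every $z\in\mathbb F$ is the value at $j\omega$ of a function in $RH_\infty$ of norm $|z|$, namely a constant or $\pm|z|(b-s)/(b+s)$ with $b>0$. Hence $\mathcal Y_k(\omega)=\{y(j\omega):y\in\mathcal Y_k\}$ is open and convex in $\mathbb F$.
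\end{remark}

As in \cite{cvt}, the Augmented Conductance of an element at angle $\phi$ is $G_e=\re[e^{j\phi}y_e(j\omega)]$.

\begin{definition}
The \emph{Augmented Demand} of bus $a$ is
\begin{equation}
d_a=\sup_{z\in\mathcal Y_a(\omega)}\re[-e^{j\phi}z]-\sum_{e\notin\mathcal T,\ e\text{ at }a}G_e ,
\end{equation}
where the first term is omitted if $a\notin\mathcal L$.
\end{definition}

A fixed shunt with $G_e<0$ thus adds to the demand of its bus. The dissipation inequality that we need is
\begin{equation}\label{eq:D}
\sum_{e\in\mathcal T}G_e|\nabla_e v|^2\ge\sum_a d_a|v_a|^2\quad\text{for all }v\in\mathbb C^n,
\end{equation}
with all $d_a$ finite. If $G_e\ge0$ on $\mathcal T$, it suffices to check \eqref{eq:D} on positive vectors. This follows from continuity and from $|\nabla_e|v||\le|\nabla_e v|$.

\subsection{Fractional Path Decomposition}

Suppose that $G_e\ge0$ on $\mathcal T$. Form the graph with edge set $\mathcal T$, and for each bus with $d_a<0$ add an edge from $a$ to $0$ of conductance $-d_a$.

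\begin{definition}
A \emph{fractional path decomposition} is a finite family of simple paths $\Pi$ in this graph, each running from a bus to node $0$ through edges with $G_e>0$, together with shares $\theta_{e\Pi}>0$ for $e\in\Pi$ such that $\sum_{\Pi\ni e}\theta_{e\Pi}\le1$. The conductance $G_\Pi$ of a path is given by
\begin{equation}
\frac1{G_\Pi}=\sum_{e\in\Pi}\frac1{\theta_{e\Pi}G_e}.
\end{equation}
\end{definition}

\begin{definition}
A \emph{path certificate} at $\omega$ is an angle $\phi$ with $G_e\ge0$ on $\mathcal T$, together with a fractional path decomposition such that
\begin{equation}\label{eq:paths}
\sum_{\Pi\text{ starting at }a}G_\Pi\ge d_a\quad\text{for every bus }a .
\end{equation}
At $\omega=0$ we require $\phi=0$.
\end{definition}

If $\mathcal T=\mathcal E$ and the loads obey $|y_k(j\omega)|\le Y_k(\omega)$, then $d_k\le Y_k(\omega)$. The hypothesis of \cite[Thm.~2]{cvt} therefore gives a path certificate with one path per load. Using one path can lose an unbounded factor, since a load with $m$ equal disjoint routes receives only $1/m$ of the available conductance. Fractional decompositions lose nothing.

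\begin{lemma}\label{lem:flow}
Let $G_e\ge0$ on $\mathcal T$. A decomposition satisfying \eqref{eq:paths} exists if and only if \eqref{eq:D} holds. At most $|\mathcal T|+n$ paths are needed.
\end{lemma}
\begin{proof}
Move the negative demands to the left side of \eqref{eq:D}, where they become the added edges. We may then assume $d_a\ge0$.

For a path starting at $a$, the Cauchy--Schwarz inequality gives $\sum_{e\in\Pi}\theta_{e\Pi}G_e|\nabla_e v|^2\ge G_\Pi|v_a|^2$, as in \cite[Lemma~2]{cvt}. Summing over the paths shows that \eqref{eq:paths} implies \eqref{eq:D}.

Conversely, let $L$ be the matrix of the left side of \eqref{eq:D}. The matrix $L-\mathrm{diag}(d)$ is positive semidefinite with nonpositive off-diagonal entries. By the Perron--Frobenius theorem, the least eigenvalue of each irreducible block has a positive eigenvector. Joining these vectors gives $u>0$ with $(Lu)_a\ge d_au_a\ge0$. Put $u_0=0$ and send the current $I_e=G_e|\nabla_eu|$ along each edge toward its lower end. This flow is acyclic, and its net outflow at bus $a$ is $(Lu)_a$.

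While some current remains, pick a bus with outflow and no inflow, and follow the current from it. The walk ends at node $0$, because a bus with inflow also has outflow. Subtract from this path $\Pi$ its smallest remaining current $I_\Pi$. Net outflows at the buses stay nonnegative and at least one edge is emptied, which bounds the number of paths. At the end, the paths starting at $a$ carry $(Lu)_a$ in total. Set $\theta_{e\Pi}=I_\Pi/I_e$. A path starting at $a$ then has
\[
\frac1{G_\Pi}=\sum_{e\in\Pi}\frac{|\nabla_eu|}{I_\Pi}=\frac{u_a}{I_\Pi},
\]
so the sum in \eqref{eq:paths} equals $(Lu)_a/u_a\ge d_a$.
\end{proof}

When no certificate exists, the complex powers can be made to balance. Let $K$ be the set of nonnegative combinations of the numbers $y_e(j\omega)$, $e\in\mathcal T$.

\begin{lemma}\label{lem:alt}
If there is no path certificate at $\omega$, then there are a positive vector $v$, values $z_k\in\mathcal Y_k(\omega)$, and $\kappa\in K$ such that
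\begin{equation}\label{eq:balance}
v^TY_{\mathcal N}(j\omega)v+\sum_{k\in\mathcal L}z_kv_k^2+\kappa=0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $S\subseteq\mathbb F$ be the set of all values of the left side. It is open by Remark~\ref{rem:interp} and invariant under positive scaling. It is also closed under addition. Indeed, given $(v',z',\kappa')$ and $(v'',z'',\kappa'')$, put
\[
v_a^2=v_a'^2+v_a''^2,\qquad z_k=\frac{z_k'v_k'^2+z_k''v_k''^2}{v_k^2}\in\mathcal Y_k(\omega).
\]
The numbers $\xi_e=(\nabla_ev')^2+(\nabla_ev'')^2-(\nabla_ev)^2$ are nonnegative by the triangle inequality in the plane. They vanish for elements ending at node $0$, and hence for all $e\notin\mathcal T$. So $\kappa=\kappa'+\kappa''+\sum_e\xi_ey_e(j\omega)$ lies in $K$, and $(v,z,\kappa)$ gives the sum of the two values.

Thus $S$ is an open convex cone. If $0\notin S$, there is an angle $\phi$ with $\re[e^{j\phi}\zeta]>0$ for all $\zeta\in S$. At $\omega=0$ we can take $\phi=0$, since passive loads give a positive element of $S$. Taking $\kappa=t\,y_e(j\omega)$ with $t\to\infty$ shows that $G_e\ge0$ on $\mathcal T$. Taking $\kappa=0$ and the infimum over the $z_k$ shows that the demands are finite and that \eqref{eq:D} holds on positive vectors. Lemma~\ref{lem:flow} then gives a path certificate, a contradiction.
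\end{proof}

\subsection{Exactness of the Certificate}

Equation \eqref{eq:balance} is a single scalar identity, while a mode must satisfy the current law at every bus. We will arrange copies of $\mathcal N$ so that the current law holds up to a small error. Reciprocity lets the loads absorb that error.

\begin{lemma}[cf.\ \cite{yk}]\label{lem:takagi}
Let $Z=Z^T$ and let $\Delta$ be diagonal. If some vector $i$ satisfies
\begin{equation}\label{eq:approx}
\|i+\Delta Zi\|<\varepsilon\|Zi\|,
\end{equation}
then $I+(\Delta+\delta)Z$ is singular for a diagonal $\delta$ with $\|\delta\|<\varepsilon$. If $Z$ and $\Delta$ are real, $\delta$ can be taken real.
\end{lemma}
\begin{proof}
If $I+\Delta Z$ is singular, take $\delta=0$. Otherwise $H=Z(I+\Delta Z)^{-1}$ is symmetric, and \eqref{eq:approx} gives $\sigma=\|H\|>1/\varepsilon$. By Takagi's factorization \cite{hj}, $H=W\Sigma W^T$ with $W$ unitary and $\Sigma$ the diagonal matrix of singular values. So $Hu=\sigma\bar u$ for some $u\ne0$. Put $\delta_k=-u_k/(\sigma\bar u_k)$, or $\delta_k=0$ if $u_k=0$. Then $(I+\delta H)u=0$, and
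\[
I+(\Delta+\delta)Z=(I+\delta H)(I+\Delta Z).
\]
In the real case $H$ has an eigenvalue $\pm\sigma$, and we take $\delta=\mp I/\sigma$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:net} and~\ref{as:load}, the following are equivalent.
\begin{enumerate}
\item[(i)] Every multi-microgrid over $\mathcal N$ is stable for all admissible loads.
\item[(ii)] $\mathcal N$ has a path certificate at every $\omega\ge0$.
\end{enumerate}
If (ii) fails, some multi-microgrid with admissible loads has a mode with $\re\,s>0$.
\end{theorem}

\begin{proof}
For a multi-microgrid, write the nodal matrix as $P+E\Delta E^T$. Here $P$ collects the elements and ties, $E^T$ selects the load buses, and $\Delta$ is the diagonal matrix of loads. Ties only add nonnegative terms to \eqref{eq:coercive}, so $P(j\omega)$ satisfies \eqref{eq:coercive} with the same $c_0$.

\emph{Sufficiency.} Let $\Delta_1$ be admissible, let $\Delta_0$ be admissible and passive, and put $\Delta_\beta=(1-\beta)\Delta_0+\beta\Delta_1$ for $\beta\in[0,1]$. Choose $\varepsilon>0$ so that the $\varepsilon$-ball around each load of $\Delta_0$ and $\Delta_1$ is admissible. By convexity the same holds for $\Delta_\beta$. Write $B_\beta=P+E\Delta_\beta E^T$. Apply \eqref{eq:D} and Remark~\ref{rem:interp} to each copy, and note that the ties have nonnegative Augmented Conductance. This gives
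\begin{equation}\label{eq:strict}
\re[e^{j\phi(\omega)}V^\dag B_\beta(j\omega)V]\ge\varepsilon\|E^TV\|^2
\end{equation}
for all voltage vectors $V$. A null vector of $B_\beta(j\omega)$ therefore has $E^TV=0$, hence $PV=0$, hence $V=0$. Moreover, \eqref{eq:strict} shows that $H_\beta=E^TB_\beta^{-1}E$ has norm at most $1/\varepsilon$ on the imaginary axis.

For $\re\,s>0$ the Hermitian part of $B_0(s)$ is positive definite, so the system is stable at $\beta=0$. Suppose it is stable at $\beta$. Then $H_\beta$ is rational, bounded on the axis, and free of poles in $\re\,s\ge0$. Hence $\|H_\beta(s)\|\le1/\varepsilon$ on that half-plane. Since
\[
\det B_{\beta'}=\det B_\beta\,\det\big(I+(\Delta_{\beta'}-\Delta_\beta)H_\beta\big),
\]
the system is stable at $\beta'$ whenever $|\beta'-\beta|\,\|\Delta_1-\Delta_0\|_\infty<\varepsilon$. Finitely many steps reach $\beta=1$.

\emph{Necessity.} Suppose there is no certificate at $\omega$.

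\emph{Step 1: a balanced unit.} Take $v$, $z_k$, $\kappa$ from Lemma~\ref{lem:alt}. A small change of $v$ in \eqref{eq:balance} can be offset by a small change of one $z_k$. We may therefore assume $v_a=\rho^{m_a}$, with $\rho>1$ rational and $m_1,\dots,m_n$ distinct integers. Choose $y_k\in\mathcal Y_k$ with $y_k(j\omega)=z_k$. Connect bus $1$ to node $0$ by ties whose total admittance at $j\omega$ is $\kappa/v_1^2$. The nodal matrix $A$ of this unit at $j\omega$, loads included, satisfies
\begin{equation}\label{eq:unit}
v^TAv=0 .
\end{equation}
Put $\Gamma=1+2(4+\omega^2)/\omega$ if $\omega>0$, and $\Gamma=1$ if $\omega=0$. Fix $\varepsilon>0$ so that the ball of radius $\Gamma\varepsilon$ around each $y_k$ lies in $\mathcal Y_k$.

\emph{Step 2: layers.} Take $M$ layers, where layer $\ell=1,\dots,M$ contains $N\rho^{-2\ell}$ units and $N>0$ is chosen to make these numbers integers. Let $P$, $E$, $\Delta$ refer to this collection of units, not yet connected to each other, at $s=j\omega$. Assign to bus $a$ of a unit in layer $\ell$ the \emph{level} $\ell+m_a$. Let $V$ equal $\rho^h$ at each bus of level $h$, and put $J=(P+E\Delta E^T)V$. On a unit of layer $\ell$ we have $V=\rho^\ell v$ and $J=\rho^\ell Av$. Hence
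\begin{equation}\label{eq:big}
\|E^TV\|^2=MN\sum_{k\in\mathcal L}v_k^2 .
\end{equation}
The sum of $J$ over all buses of level $h$ is
\[
\sum_aN\rho^{-(h-m_a)}(Av)_a=N\rho^{-h}\sum_av_a(Av)_a ,
\]
where $a$ ranges over the buses with $1\le h-m_a\le M$. If every $a$ occurs, this vanishes by \eqref{eq:unit}. That is the case on all but at most $2D$ levels, where $D=\max m_a-\min m_a$.

Let the columns of $U$ be the normalized indicator vectors of the nonempty levels. Each level contributes at most $N\|Av\|^2$ to $\|J\|^2$, so
\begin{equation}\label{eq:small}
\|U^TJ\|^2\le2DN\|Av\|^2 .
\end{equation}

\emph{Step 3: joining the levels.} Short-circuiting the buses of each level produces the impedance matrix
\[
X=U(U^TPU)^{-1}U^T .
\]
It is symmetric, and \eqref{eq:coercive} gives $\|(U^TPU)^{-1}\|\le1/c_0$. Since $V$ is constant on levels, $XPV=V$. Put $Z=E^TXE$ and $i=-\Delta E^TV$. Then
\[
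Zi=E^TV-E^TXJ,\qquad i+\Delta Zi=-\Delta E^TXJ .
\]
By \eqref{eq:big} and \eqref{eq:small}, $\|XJ\|/\|E^TV\|=O(M^{-1/2})$, while $\|\Delta\|$ does not depend on $M$. Fix $M$ so large that \eqref{eq:approx} holds.

\emph{Step 4: finite ties and a growing mode.} With $i$ fixed, the strict inequality \eqref{eq:approx} survives small changes of $Z$ and $\Delta$. It therefore still holds when $P$ and $\Delta$ are evaluated at $s_0=\eta+j\omega$ for some small $\eta\in(0,1]$. Choose $e\in\mathcal T$ and connect the buses of each level in a chain by ties $t\,y_e$. The passive part becomes $P_t=P+t\,y_e\Lambda$, where $\Lambda$ is a graph Laplacian whose kernel is the range of $U$. We have $y_e(s_0)\ne0$, so block inversion with respect to $\ker\Lambda$ and its orthogonal complement gives $P_t(s_0)^{-1}\to X(s_0)$ as $t\to\infty$. Thus \eqref{eq:approx} holds for $Z=E^TP_t(s_0)^{-1}E$ with a finite $t$. Lemma~\ref{lem:takagi} gives a diagonal $\delta$ with $\|\delta\|<\varepsilon$ and
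\[
\det\big(P_t(s_0)+E(\Delta(s_0)+\delta)E^T\big)=0 .
\]

It remains to realize each entry $\delta_k$ by an admissible change of the load. If $\omega=0$, it is real and we add it as a constant. If $\omega>0$, there are real $b_0,b_1$ such that $b_0+b_1/(1+s)$ equals $\delta_k$ at $s_0$. Taking imaginary parts gives $|b_1|\le|\delta_k|(4+\omega^2)/\omega$, and then $|b_0|\le|\delta_k|+|b_1|$. This function has norm less than $\Gamma\varepsilon$, so the changed loads are admissible and $s_0$ is a mode.
\end{proof}

\section{Stability Certificates}\label{sec:cert}

In this section the lines have admittances $1/(r_e(1+s\tau_e))$ with $r_e>0$ and $0\le\tau_e\le\tau$, where $\tau>0$, and they connect every bus to a source. The other elements are shunt capacitors $C_a\ge0$. The load classes are the balls $\|y_k\|_\infty<Y_k$. The results hold for any choice of $\mathcal T$. Inequality \eqref{eq:D} now reads
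\begin{equation}\label{eq:Dball}
\re[e^{j\phi}v^\dag Y_{\mathcal N}(j\omega)v]\ge\sum_{k\in\mathcal L}Y_k|v_k|^2 .
\end{equation}

\subsection{A Universal Augmentation Angle}

The rule \eqref{eq:old} comes from switching between the two extreme angles $0$ and $-\arctan(1/(\omega\tau))$. We use an intermediate one. For $x=\omega\tau>0$ define
\begin{align}
p(x)&=x^2\Big(x^2+\sqrt{x^4+2x^2+2}\Big),\\
\mu(x)&=1+x^2+p(x)-j\,p(x)/x ,
\end{align}
and put $p(0)=0$, $\mu(0)=1$. Let $\phi^*(\omega)=\arg\mu(\omega\tau)$. For $0<\lambda\le1$ define also
\begin{equation}
F(\lambda)=q+\sqrt{1+q^2},\qquad q=\frac{\lambda}{1+\sqrt{1-\lambda^2}} .
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $g,c\ge0$ and $\zeta(x)=g/(1+jx)+jxc$. The following are equivalent.
\begin{enumerate}
\item[(a)] $|\zeta(x)|\ge1$ for all $x\ge0$.
\item[(b)] $g+p(x)c\ge|\mu(x)|$ for all $x\ge0$.
\item[(c)] $g\ge1$ and $c\ge F(1/g)$.
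\end{enumerate}
\end{lemma}
\begin{proof}
With $w=x^2$, condition (a) says that
\[
c^2w^2+(c^2-2gc-1)w+g^2-1\ge0\quad\text{for all }w\ge0 .
\]
This holds exactly when $g\ge1$, $c>0$ and $c^2-2gc-1\ge-2c\sqrt{g^2-1}$. The last inequality is $c^2-2qc-1\ge0$ with $q=g-\sqrt{g^2-1}$. Hence (a) and (c) are equivalent.

For a constant $p>0$ and $x>0$, put $\nu(x)=1+x^2+p-jp/x$. Multiplying out gives
\begin{align}
\re[\nu\zeta]&=g+pc,\label{eq:re}\\
\mathrm{Im}[\nu\zeta]&=xc(1+x^2+p)-g(x+p/x).\label{eq:im}
\end{align}
At $x=0$, both (a) and (b) say $g\ge1$. For $x>0$, \eqref{eq:re} with $p=p(x)$ shows that (b) implies (a).

Now assume (a), so that $g\ge1$ and $c>0$. Fix $x_0>0$ and $p=p(x_0)$. The right side of \eqref{eq:im} tends to $-\infty$ as $x\to0$ and to $+\infty$ as $x\to\infty$, so it vanishes at some $x_1$. There
\[
g+pc=|\nu(x_1)\zeta(x_1)|\ge|\nu(x_1)| .
\]
The function $|\nu|^2=(1+w+p)^2+p^2/w$ is convex in $w>0$. It is stationary where $p^2=2w^2(1+w+p)$, and by the definition of $p(x_0)$ this holds at $w=x_0^2$. Therefore $|\nu(x_1)|\ge|\nu(x_0)|=|\mu(x_0)|$, which is (b).
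\end{proof}

\begin{theorem}\label{thm:angle}
In the setting of this section, consider the condition that
\begin{multline}\label{eq:U}
\sum_{\text{lines }e}\frac{(\nabla_ev)^2}{r_e}+\frac{p(x)}{\tau}\sum_aC_av_a^2\\
\ge|\mu(x)|\sum_{k\in\mathcal L}Y_kv_k^2
\end{multline}
for all $x\ge0$ and $v\in\mathbb R^n$. If it holds, $\mathcal N$ has a path certificate with angle $\phi^*(\omega)$ at every $\omega$. If all $\tau_e=\tau$, it is necessary and sufficient for every multi-microgrid over $\mathcal N$ to be stable for all admissible loads.
\end{theorem}
\begin{proof}
For $x=\omega\tau>0$ and $x_e=\omega\tau_e\le x$,
\[
\re\frac{\mu(x)}{1+jx_e}=\frac{1+x^2+p(x)(1-x_e/x)}{1+x_e^2}\ge1,
\]
and $\re[\mu(x)j\omega C_a]=p(x)C_a/\tau$. The bound and the identity also hold at $\omega=0$. So all Augmented Conductances at $\phi^*$ are nonnegative, and \eqref{eq:U} implies \eqref{eq:Dball}. Lemma~\ref{lem:flow} gives the certificate, and Theorem~\ref{thm:main} gives stability.

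Conversely, let all $\tau_e=\tau$ and let every multi-microgrid be stable. By Theorem~\ref{thm:main} and Lemma~\ref{lem:flow}, \eqref{eq:Dball} holds at each $\omega$ for some angle. It suffices to prove \eqref{eq:U} for real $v$ with $\sum_kY_kv_k^2=1$. Put $g=\sum_e(\nabla_ev)^2/r_e$ and $c=\sum_aC_av_a^2/\tau$. Then $v^TY_{\mathcal N}(j\omega)v=\zeta(\omega\tau)$, so Lemma~\ref{lem:scalar}(a) holds. Part (b) of that lemma is \eqref{eq:U}.
\end{proof}

Because $\phi^*$ depends only on $\omega\tau$, separate designers need not coordinate their choice of angle.

\begin{corollary}\label{cor:mix}
Take several microgrids as in this section, with all $\tau_e=\tau$. Suppose that each one satisfies statement (i) of Theorem~\ref{thm:main}. Then any interconnection of copies of them by lines with time constants at most $\tau$, with any added shunt capacitors, is stable for all admissible loads.
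\end{corollary}
\begin{proof}
Each copy satisfies \eqref{eq:U}. Add these inequalities. The new elements only increase the left side, so Theorem~\ref{thm:angle} applies to the interconnection.
\end{proof}

\subsection{Relationship to the Middlebrook Criterion}

Lemma~\ref{lem:scalar}(a) is the Middlebrook criterion for one load behind one line and one capacitor. In \cite{cvt}, passing to a network costs an attenuation factor. For constant load bounds and local capacitors, there is no such cost.

\begin{corollary}\label{cor:cap}
In the setting of this section, suppose that the lines, with conductances $1/r_e$, have a fractional path decomposition giving each load $k$ a total conductance of at least $1/R_k$. If $R_kY_k\le1$ and
\begin{equation}\label{eq:new}
C_k\ge\tau Y_k\,F(R_kY_k)
\end{equation}
for every load, then every multi-microgrid over $\mathcal N$ is stable for all admissible loads. If either inequality fails for some $k$, then that bus, fed by a single line of resistance $R_k$ and time constant $\tau$, is not stable for some admissible load.
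\end{corollary}
\begin{proof}
Lemma~\ref{lem:flow} gives $\sum_e(\nabla_ev)^2/r_e\ge\sum_kv_k^2/R_k$. Apply Lemma~\ref{lem:scalar} to each load, with $g=1/(R_kY_k)$ and $c=C_k/(\tau Y_k)$. Multiplying (b) by $Y_kv_k^2$ and summing gives \eqref{eq:U}. If (c) fails, then $|\zeta(\omega\tau)|<1$ for some $\omega$. By Remark~\ref{rem:interp}, an admissible load takes the value $-Y_k\zeta(\omega\tau)$ there, and $j\omega$ is a mode.
\end{proof}

Since $q\le1$, we have $F\le1+\sqrt2$. Also $\lambda=2q/(1+q^2)$, so for $0<\lambda<1$,
\[
\frac1{\sqrt{1-\lambda}}=\frac{\sqrt{1+q^2}}{1-q}>(1+q)\sqrt{1+q^2}>F(\lambda).
\]
Thus \eqref{eq:new} is a strictly weaker requirement than \eqref{eq:old} at every loading.

\subsection{Nonlinear Loads}

The extension to nonlinear loads is raised in \cite{cvt} as an open question. A standard small-gain argument gives a partial answer, with constants that do not depend on the size of the network.

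\begin{corollary}\label{cor:nl}
Let a network satisfying \eqref{eq:U} start at equilibrium, and inject currents $f_k(t)$ at the load buses. Suppose that for some $0\le\gamma<1$ and $b_k>0$, the current deviation $i_k$ of each load obeys
\[
\int_0^Ti_k^2\,dt\le\gamma^2Y_k^2\int_0^Tv_k^2\,dt
\]
whenever $|v_k|\le b_k$ on $[0,T]$. Suppose also that
\[
\Phi:=\frac1{(1-\gamma)^2}\sum_k\int_0^\infty\frac{f_k^2}{Y_k}\,dt<\min_k\frac{C_kb_k^2}2 .
\]
Then every solution with continuous load voltages satisfies $|v_k(T)|<b_k$ and $\sum_kY_k\int_0^Tv_k^2\,dt\le\Phi$ at all times $T$ in its interval of existence.
\end{corollary}
\begin{proof}
Let $Y=\mathrm{diag}(Y_k)$ and $Z=E^TY_{\mathcal N}^{-1}E$. The unloaded network is stable, and \eqref{eq:Dball} gives $\|Y^{1/2}ZY^{1/2}\|_\infty\le1$. Take $T$ such that all $|v_k|\le b_k$ on $[0,T]$. In the norm of $L_2[0,T]$, with $v$ restricted to the load buses, causality gives
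\begin{align*}
\|Y^{1/2}v\|&\le\|Y^{-1/2}(f-i)\|\\
&\le(1-\gamma)\sqrt\Phi+\gamma\|Y^{1/2}v\| .
\end{align*}
So the first two norms are at most $\sqrt\Phi$. The stored energy cannot exceed the energy supplied, hence
\[
\tfrac12C_kv_k(T)^2\le\int_0^Tv^T(f-i)\,dt\le\Phi<\tfrac12C_kb_k^2 .
\]
There is therefore no first time at which some $|v_k|$ reaches $b_k$.
\end{proof}

An ideal load of constant power $P_k$ at equilibrium voltage $V_k>b_k$ meets the hypothesis when $P_k\le\gamma Y_kV_k(V_k-b_k)$.

\section{Numerical Examples}\label{sec:ex}

\subsection{Multi-Microgrid}

Corollary~\ref{cor:mix} does not extend to loads with a crossover frequency. Take $\tau=1$ and the load class
\[
\|y\|_\infty<1,\qquad\inf_{\omega\ge4}\re\,y(j\omega)>0 .
\]
Microgrid $\mathsf A$ has one load bus, a line with $r=1/17$, and no capacitor. It is certified by $\phi=0$, since $17/(1+\omega^2)\ge1$ for $\omega\le4$ and the demand is nonpositive for $\omega\ge4$. Microgrid $\mathsf B$ has one load bus, a line with $r=1$, and $C=2.5$. It is certified by Corollary~\ref{cor:cap}. Each design can therefore be connected to any number of its own copies.

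Now let $\mathcal N$ be their disjoint union and take $\omega=\sqrt{14}$. Every $z$ with $|z|<1$ is an admissible load value there. It is attained by
\[
y(s)=\epsilon+\alpha(s)\,\frac{2\eta s}{s^2+2\eta s+14},
\]
where $\alpha$ interpolates $z-\epsilon$ as in Remark~\ref{rem:interp} and $0<4\eta<\epsilon<(1-|z|)/2$. This load is admissible because the last factor has norm $1$ and has modulus at most $4\eta$ at frequencies of $4$ and above. So a certificate would require \eqref{eq:Dball} with $Y_k=1$. For $v_{\mathsf A}^2=2$ and $v_{\mathsf B}^2=1$, however,
\[
|v^TY_{\mathcal N}v|=\Big|\frac{35}{1+j\omega}+2.5j\omega\Big|=2.5\sqrt{\frac{14}{15}}<3 .
\]
No angle works, and Theorem~\ref{thm:main} shows that some interconnection of the two designs has a growing mode. The union $\mathcal N$ is itself stable, so the example also shows why statement (i) must refer to interconnections.

\subsection{Capacitor Sizing}

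Table~\ref{tab:cap} compares the two capacitor rules. They nearly agree for lightly loaded paths and separate as $R_kY_k$ approaches one.

\begin{table}[h]
\centering
\caption{Required capacitance in units of $\tau Y_k$}\label{tab:cap}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$R_kY_k$ & 0.1 & 0.5 & 0.9 & 0.99 & 1\\ \hline
Rule \eqref{eq:old} & 1.054 & 1.414 & 3.162 & 10 & $\infty$\\
Sharp rule \eqref{eq:new} & 1.051 & 1.303 & 1.807 & 2.192 & 2.414\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

Under Assumptions~\ref{as:net} and~\ref{as:load}, fractional path decompositions decide exactly whether a DC microgrid can be replicated and interconnected freely. No valid test for this property, whatever multipliers it uses, can accept more designs. For lines with a common time constant, shunt capacitors and constant load bounds, the augmentation angle is explicit and the resulting capacitor rule is sharp.

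Two questions remain. The unstable interconnection built here may need many copies and very short ties, so limits on either could admit more designs. The proof also relies on scalar reciprocal admittances, and it does not cover AC grids in $dq$ coordinates.

\end{document}
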